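# Understanding the Iteration Complexity of Adversarial Regularization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Rout (2020) bounds the number of gradient steps that supervised learning with adversarial regularization needs to reach an $\epsilon$-stationary point. The bound has denominator $\epsilon^2+2\epsilon\zeta-L^2\delta^2$, and its proof follows each of these terms through the descent estimate. We show that this bookkeeping is unnecessary. The hypotheses force the discriminator's gradient to have norm at most $2\epsilon$ and the denominator to lie between $\epsilon^2$ and $2\epsilon^2$. One application of Taylor's formula then proves the theorem over its whole parameter range, together with its supervised counterpart and both corollaries. The argument also avoids two incompatible estimates in the original proof. A separate short argument extends the bound to trajectories that leave the near optimal region.

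## 1 Introduction

Adding a discriminator to a supervised objective often speeds up training. Rout (2020) calls this adversarial acceleration and states it formally in his Theorem 3, the central result of that paper. It bounds the iteration complexity of regularized gradient descent by

$$
\mathcal O\!\left(\frac{(l(\theta_0)-l^*)(L_0+L_1L^2\beta\epsilon)}{\epsilon^2+2\epsilon\zeta-L^2\delta^2}\right)
\qquad\text{whenever } \delta\le \frac{\sqrt{2\epsilon\zeta}}{L}. \tag{1}
$$

Here $\zeta$ is a lower bound on the norm of the discriminator's gradient, and $L\delta$ is an upper bound.

The original proof works with the supervised gradient $a$ and the adversarial gradient $b$. It extracts the gain $2\epsilon\zeta$ from their inner product and pays $L^2\delta^2$ in the second order term. To do so, it replaces $\langle a,b\rangle$ by $\|a\|\|b\|$, which requires parallel vectors. It also bounds $\|a+b\|^2$ by $\|a\|^2+\|b\|^2$, which requires $\langle a,b\rangle\le0$. No two nonzero vectors satisfy both requirements.

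Our starting point is that $\zeta$ and $L\delta$ bound the same quantity, so $\zeta\le L\delta$. With the condition in (1), this reduces the theorem to showing that a small perturbation which does not oppose the gradient does no harm. There is then no gain to extract, no square to expand, and no need for parallel gradients. The parameters $\zeta$ and $\delta$ never enter the descent estimate.

The complete proof consists of Lemma 1 and Appendix A.1. It uses only elementary calculus. The remaining material is not needed for (1).

## 2 Related Works

**Adversarial Regularization.** The closest work is Rout (2020), which develops the comparison begun in Rout (2019). We know of no other proof of (1). The gradient estimate near the optimum is Lemma 1 of Rout (2020), and the bound $\|b\|\le L\delta$ is his Lemma 2. Each takes one line, and we rederive both.

**Perturbed Gradients.** Descent along directions that correlate with the gradient and have comparable length is classical; see Bertsekas and Tsitsiklis (2000). Du et al. (2018) use nonnegative correlation to obtain convergence with auxiliary losses, and point out that it promises no speed-up. Ajalloeian and Stich (2020) treat bounded bias without a sign condition. Our descent step is the textbook one (Nesterov 2004). What we add is the reduction of (1) to it.

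**Generalized Smoothness.** Zhang et al. (2020) introduce $(L_0,L_1)$-smoothness and prove upper and lower bounds for fixed steps. Our Example 3 adapts their lower bound construction. Li et al. (2023) analyze fixed steps by bounding gradients along the trajectory, an idea we use in Theorem 2(b). Without a discriminator, the step size and rate in Theorem 2(a) are known up to constants; see Vankov et al. (2024, Theorem 3.1) and the work cited there.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The generator is $f(\theta;x)$, the discriminator is $g(\psi;p)$, and the sample loss is $\ell(p;y)$. They are differentiable in $\theta$, $p$ and $p$, respectively. The symbol $\mathbb E$ denotes the average over the training pairs $(x,y)$.

**Definition 1.** *A differentiable map is $L$-Lipschitz if its Jacobian has norm at most $L$ everywhere.*

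**Definition 2.** *A twice differentiable function is $\beta$-smooth if its Hessian has norm at most $\beta$ everywhere.*

**Problem Setup.** The supervised risk is $l(\theta)=\mathbb E\,\ell(f(\theta;x);y)$. Training follows

$$
\theta_{k+1}=\theta_k-h_kv_k,\qquad v_k=a_k+b_k,
$$

where

$$
a_k=\nabla l(\theta_k),\qquad b_k=-\nabla_\theta\,\mathbb E\,g(\psi_k;f(\theta;x))\big|_{\theta=\theta_k}.
$$

The discriminator parameters $\psi_k$ may change between steps. Given $\epsilon>0$, we want to bound

$$
T=\inf\{k\ge0:\|a_k\|\le\epsilon\}.
$$

The iteration complexity is the infimum over step sizes of the worst case of $T$. It therefore suffices to exhibit one step size that works for all admissible instances.

As in Rout (2020, proof of Lemma 1), optimality of $\theta^*$ means that $\nabla_p\ell(f(\theta^*;x);y)=0$ for every training pair. The near optimal region is the ball $B=\{\theta:\|\theta-\theta^*\|\le\epsilon\}$.

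## 4 Theoretical Analysis

We first list the hypotheses and derive the constraint they place on the discriminator. We then state the complexity bound and its extension.

### 4.1 Warm-Up: An Admissible Discriminator Has a Small Gradient

The assumptions keep their numbers from Rout (2020).

**Assumption 1.** *Each $f(\cdot\,;x)$ is $L$-Lipschitz.*

**Assumption 2.** *Each $\ell(\cdot\,;y)$ is $\beta$-smooth.*

**Assumption 3.** *$l\ge l^*>-\infty$.*

**Assumption 4.** *$l$ is twice differentiable.*

**Assumption 5.** *$\|\nabla^2l(\theta)\|\le L_0+L_1\|\nabla l(\theta)\|$ for all $\theta$, where $L_0,L_1>0$.*

**Assumption 6.** *$\|b_k\|\ge\zeta$ for $k<T$.*

Rout's theorem also rests on three conventions. They are set in the text before the theorem, and his proof uses all three.

- **(C1) Discriminator accuracy.** *$\|\nabla_pg(\psi_k;p)\|\le\delta$ at the generated outputs.* This is the meaning given to $\|g-g^*\|\le\delta$ in the proof of his Lemma 2.
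- **(C2) Correlation.** *$\langle a_k,b_k\rangle\ge0$ for $k<T$.* This is the weakest reading of the positive correlation stipulated after his Theorem 1.
- **(C3) Near optimality.** *$\theta_k\in B$ for $k\le T$.* His complexity analysis is set in this region, and his proof applies the gradient estimate on $B$ along every step.

Section 5 shows that (1) is false if either (C2) or (C3) is simply dropped. We abbreviate

$$
\Delta=l(\theta_0)-l^*,\qquad M=L_0+L_1L^2\beta\epsilon,\qquad D=\epsilon^2+2\epsilon\zeta-L^2\delta^2 .
$$

We allow $\zeta=\delta=0$, which is sole supervision.

**Lemma 1.** *Suppose Assumptions 1 and 6, (C1) and (C2) hold, $\delta\le\sqrt{2\epsilon\zeta}/L$, and $T\ge1$. Then $\zeta\le L\delta\le2\epsilon$ and $\epsilon^2\le D\le2\epsilon^2$. Moreover, for every $k<T$,*

$$
\langle a_k,v_k\rangle\ge\|a_k\|^2,\qquad \|v_k\|\le3\|a_k\|. \tag{2}
$$

*Proof.* Assumption 6 and the chain rule give $\zeta\le\|b_k\|\le L\delta$. Hence

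$$
0\;\le\;2\epsilon\zeta-L^2\delta^2\;\le\;L\delta\,(2\epsilon-L\delta)\;\le\;\epsilon^2 .
$$

This gives both $\epsilon^2\le D\le2\epsilon^2$ and $L\delta\le2\epsilon$. For $k<T$ we get $\|b_k\|\le2\epsilon<2\|a_k\|$, so $\|v_k\|\le3\|a_k\|$. The first inequality in (2) is (C2). $\square$

Assumption 6 serves only to give $\zeta\le L\delta$. Nothing changes if it is imposed on the gradient of an individual sample instead of the average.

### 4.2 Main Results: Iteration Complexity

The next statement is Theorem 3 of Rout (2020) with an explicit constant.

**Theorem 1.** *Suppose Assumptions 1–6 and (C1)–(C3) hold, $\epsilon>0$, and $\delta\le\sqrt{2\epsilon\zeta}/L$. Every fixed step size $0<h\le1/(9M)$ gives $T\le4\Delta/(hD)$. In particular, $h=1/(9M)$ gives*

$$
T\le 36\,\frac{(l(\theta_0)-l^*)(L_0+L_1L^2\beta\epsilon)}{\epsilon^2+2\epsilon\zeta-L^2\delta^2}.
$$

*Proof.* See Appendix A.1.

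**Corollary 1.** *Under the same hypotheses, for $0<h\le1/(9M)$,*

$$
T\le\frac{2\Delta}{h\epsilon^2}\qquad\text{and}\qquad T\le\frac{6\Delta}{h\epsilon^2+h\zeta\epsilon}.
$$

*Proof.* See Appendix A.2.

With $\zeta=\delta=0$, the first bound gives Rout's Theorem 2 and Corollary 1. The second gives his Corollary 2. His corollaries discard the Taylor remainder, whereas here the restriction on $h$ controls it.

### 4.3 Main Results: Leaving the Near Optimal Region

Convention (C3) constrains the whole trajectory. It can be removed if the step size adapts to the gradient. For a fixed step size and a convex sample loss, it is needed only at initialization.

**Theorem 2.** *Suppose the hypotheses of Theorem 1 hold, except for (C3).*

*(a) Let $h_k=1/\big(21(L_0+L_1\|a_k\|)\big)$. Then $T\le84\Delta(L_0+L_1\epsilon)/D$ for every $\theta_0$. In particular, $T\le84\Delta M/D$ if $L^2\beta\ge1$ or $\theta_0\in B$.*

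*(b) Suppose $\theta_0\in B$ and $f(\theta^*;x)$ minimizes $\ell(\cdot\,;y)$ for every training pair. The latter is automatic if $\ell$ is convex in $p$. Then the fixed step size $h=1/(21M)$ gives $T\le84\Delta M/D$.*

*Proof.* See Appendix A.3.

## 5 Examples

Three exact computations answer the following questions.

- Is correlation needed?
- Can the original step size $1/M$ be kept?
- Does (1) hold for a fixed step size from arbitrary initial points?

Each uses one training pair, a scalar parameter, $f(\theta;x)=\theta$ and $g(\psi;p)=\psi p$. Thus $L=1$, $l=\ell$ and $b_k=-\psi_k$. In every case $\theta^*=0$ and $l^*=l(0)=0$.

### 5.1 Results on Correlation

**Example 1.** Take $l(\theta)=\theta^2$, $\beta=L_0=2$, $L_1=1/12$, $\epsilon=3$ and $\theta_0=2$. Let $\psi_k=\zeta=\delta=4$. Then $a_0=4>\epsilon$ and $v_0=0$, so the iterates never move. Every hypothesis except (C2) holds, and $T=\infty$ for all step sizes.

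### 5.2 Results on Step Size

**Example 2.** In Example 1, take instead $\psi_k=-6\operatorname{sign}\theta_k$ and $\zeta=\delta=6$. Here $M=5/2$, and $v_k=\pm10$ at $\theta_k=\pm2$. With $h=1/M$, the iterates alternate between $2$ and $-2$. All assumptions and conventions hold, $\delta^2=2\epsilon\zeta$, and the two gradients are parallel. Yet $T=\infty$.

The original proof claims $T\le2\Delta M/D$ for this step size, so that claim is false. The bound (1) survives because a smaller step size is allowed.

### 5.3 Results on Initialization

**Example 3.** Let $0<\epsilon<1$, $\beta=L_1=1$, $L_0=\zeta=\delta=\epsilon$ and $\psi_k=-\epsilon\operatorname{sign}\theta_k$. Then $M/D=1/\epsilon$. For each fixed $h>0$ we choose a loss that satisfies every hypothesis except (C3).

If $h>2$, take $l'=u$, where $u'=\min\{1,\epsilon+|u|\}$ and $u(0)=0$. The function $u$ is odd and increasing, and $u(\theta)/\theta\to1$ as $|\theta|\to\infty$. For all large $|\theta|$ we therefore have $h|u(\theta)|\ge2|\theta|$ and $|u(\theta)|>\epsilon$. From a sufficiently distant $\theta_0$, the sequence $|\theta_k|$ never decreases, and $T=\infty$.

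If $h\le2$, take $l'(\theta)=2\epsilon\tanh(\theta/2)$ and $\theta_0=R\ge4$. Then $\Delta M/D\le2R$. Each step has length at most $6\epsilon$, and $l'>\epsilon$ on $[2,\infty)$. Hence $T\ge(R-2)/(6\epsilon)\ge R/(12\epsilon)$.

Since $\epsilon$ can be arbitrarily small, fixed steps cannot achieve (1) with an absolute constant from all initial points.

## 6 Discussion

The bound (1) follows from the inequality $\zeta\le L\delta$ and the ordinary descent estimate. This proof also shows how to read the bound. Since $\epsilon^2\le D\le2\epsilon^2$, the expression in (1) is within a factor of two of its supervised counterpart, and the two guarantees have the same order.

This does not contradict the speed-ups observed by Rout (2020). Explaining them through a better order of complexity would require different hypotheses. We have not examined his separate results on gradient flow, clipped stochastic gradients and generalization.

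## 7 Broader Impact

This note simplifies and corrects a mathematical argument. It introduces no new model or data.

## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1

We may assume $T\ge1$. For $\theta\in B$, the chain rule and the optimality of $\theta^*$ give

$$
\|\nabla l(\theta)\|\le L\,\mathbb E\big\|\nabla_p\ell(f(\theta;x);y)-\nabla_p\ell(f(\theta^*;x);y)\big\|\le L^2\beta\epsilon. \tag{3}
$$

By Assumption 5, $\|\nabla^2l\|\le M$ on $B$. Since $B$ is convex, it contains the segment $[\theta_k,\theta_{k+1}]$ for each $k<T$. Taylor's formula, (2) and $9Mh\le1$ now yield

$$
l(\theta_k)-l(\theta_{k+1})\;\ge\;h\langle a_k,v_k\rangle-\frac{Mh^2}{2}\|v_k\|^2\;\ge\;h\Big(1-\frac{9Mh}{2}\Big)\|a_k\|^2\;\ge\;\frac{h\epsilon^2}{2}.
$$

The total decrease is at most $\Delta$, and $D\le2\epsilon^2$ by Lemma 1. Therefore

$$
T\le\frac{2\Delta}{h\epsilon^2}\le\frac{4\Delta}{hD}. \tag{4}
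$$

$\square$

### A.2 Proof of Corollary 1

We may assume $T\ge1$. The first bound is in (4). The second follows because $\zeta\le2\epsilon$ gives $\epsilon^2+\zeta\epsilon\le3\epsilon^2$. $\square$

### A.3 Proof of Theorem 2

We may assume $T\ge1$. We first show that, for $k<T$,

$$
h_k(L_0+L_1\|a_k\|)\le\frac1{21}\quad\Longrightarrow\quad l(\theta_k)-l(\theta_{k+1})\ge\frac{h_k}{2}\|a_k\|^2. \tag{5}
$$

We use the standard device of absorbing a maximum, in place of Grönwall's inequality. Let $m$ be the maximum of $\|\nabla l(z)-a_k\|$ over $z\in[\theta_k,\theta_{k+1}]$. It is finite because $\nabla l$ is continuous. By (2), the segment has length at most $3h_k\|a_k\|$. On the segment, the Hessian has norm at most $L_0+L_1\|a_k\|+L_1m$. The mean value inequality gives

$$
m\le3h_k\|a_k\|\big(L_0+L_1\|a_k\|+L_1m\big)\le\frac{\|a_k\|+m}{7},
$$

so $m\le\|a_k\|/6$. By the mean value theorem and (2), some $z$ on the segment satisfies

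$$
l(\theta_k)-l(\theta_{k+1})=h_k\langle\nabla l(z),v_k\rangle\ge h_k\big(\|a_k\|^2-3m\|a_k\|\big)\ge\frac{h_k}{2}\|a_k\|^2 .
$$

This proves (5).

**Part (a).** The function $s\mapsto s^2/(L_0+L_1s)$ is increasing for $s>0$. By (5) and Lemma 1, each step before $T$ lowers $l$ by at least

$$
\frac{\epsilon^2}{42(L_0+L_1\epsilon)}\ge\frac{D}{84(L_0+L_1\epsilon)}.
$$

Summing gives the first bound. If $L^2\beta\ge1$, then $L_0+L_1\epsilon\le M$. If $\theta_0\in B$, then (3) gives $\epsilon<\|a_0\|\le L^2\beta\epsilon$, so again $L^2\beta\ge1$.

**Part (b).** Fix a training pair, write $q=f(\theta^*;x)$, and suppress $y$. Smoothness and the minimality of $q$ give, for every $p$,

$$
\frac{\|\nabla\ell(p)\|^2}{2\beta}\le\ell(p)-\ell\Big(p-\frac{\nabla\ell(p)}{\beta}\Big)\le\ell(p)-\ell(q)\le\frac\beta2\|p-q\|^2 .
$$

Averaging the last inequality at $p=f(\theta_0;x)$ gives $l(\theta_0)-l(\theta^*)\le L^2\beta\epsilon^2/2$. Consequently, whenever $l(\theta)\le l(\theta_0)$,

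$$
\|\nabla l(\theta)\|^2\le L^2\,\mathbb E\|\nabla_p\ell(f(\theta;x);y)\|^2\le2L^2\beta\big(l(\theta)-l(\theta^*)\big)\le(L^2\beta\epsilon)^2 .
$$

Thus, if $k<T$ and $l(\theta_k)\le l(\theta_0)$, then $L_0+L_1\|a_k\|\le M$. In that case (5) applies and gives $l(\theta_{k+1})\le l(\theta_k)-\epsilon^2/(42M)$. By induction this holds for every $k<T$. Hence $T\le42\Delta M/\epsilon^2\le84\Delta M/D$. $\square$
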